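\documentclass[12pt]{amsart}
\usepackage{amsmath, amssymb, amsthm, enumitem}
\usepackage[paper=a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cE}{\mathcal{E}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Maximum Entropy of a Sum in Gaussian Noise]
{On the Maximum Entropy of a Sum of Many Bounded Random Variables in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $Y=X_1+\cdots+X_n+\sigma Z$, where the $X_i$'s take values in $[0,1]$, $Z$ is standard Gaussian, and all variables are independent. The maximum entropy of $Y$ determines the sum capacity of the Gaussian multiple-access channel with equal peak constraints. For every $\sigma_0>0$, all $\sigma\ge\sigma_0$ and all $n\ge n_0(\sigma_0)$, we prove that the maximizer is unique up to a permutation and that $n-1$ of the summands are exactly Bernoulli$(1/2)$. We also find the maximum up to $o(1/n)$, uniformly in $\sigma>0$. As $n\to\infty$ with $\sigma$ fixed, the remaining summand becomes uniform on $[0,1]$. When $\sigma^2$ is of order $\log n$, it passes through infinitely many transitions: it ceases to be binary at $n\sim\frac18e^{4\pi^2\sigma^2}$, and between later transitions it converges to the large-$n$ form of the distributions that Kova\v{c}evi\'c proposed for noiseless sums over finite alphabets.
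\end{abstract}

\maketitle

\section{Introduction}

By the theorem of Shepp, Olkin and Mateev \cite{mateev,so}, fair coins maximize the entropy of a sum of independent binary variables. For larger alphabets the summands are expected to play different roles. Ordentlich \cite{ord} (see also \cite{yu}) proved that, among \emph{symmetric} variables on an interval, it is best to take $n-1$ fair coins on the endpoints and one uniform variable, and conjectured that symmetry is not needed. Kova\v{c}evi\'c \cite{kov} formulated the corresponding conjecture for $\{0,1,\ldots,r\}$, and proved it for $n=2$ and later for $r=2$ \cite{kov2}.

In communication the sum is observed in noise. If $n$ users send signals from $[-A,A]$ over a Gaussian multiple-access channel with unit noise variance, the sum capacity is $M(n,\sigma)-\frac12\log(2\pi e\sigma^2)$, where $\sigma=1/(2A)$ and
\[
M(n,\sigma)=\max h(X_1+\cdots+X_n+\sigma Z),
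\]
the maximum being over independent $X_i\in[0,1]$. For one user this is a convex problem, whose solution is unique and finitely supported \cite{smith}. For several users convexity is lost. The optimal inputs of two users are known to be finitely supported \cite{mmk}, and capacity bounds and high-SNR asymptotics are given in \cite{lcz,zz}. Bobkov and Marsiglietti \cite{bm} studied the entropy of lattice sums smoothed by a fixed noise, and showed that its convergence to the Gaussian value is tied to the vanishing of the characteristic function of the noise on $2\pi\mathbb Z\setminus\{0\}$. Gaussian noise lacks this property, so one should not expect all users to be binary.

We show that, at any given noise level and for all large $n$, at most one user deviates from a fair coin. No symmetry is assumed. This reduces the $n$-user problem exactly to a convex one-user problem. We then determine the second term of the sum capacity and the asymptotic behavior of the exceptional user. Our threshold on $n$ is not explicit and depends on a lower bound for $\sigma$, so the exact noiseless conjectures of \cite{kov,ord} do not follow.

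\subsection*{Notation and auxiliary facts}

Logarithms are natural, and $B_m$ denotes a Binomial$(m,1/2)$ variable. We write $S=\sum X_i$, $Y=S+\sigma Z$, $\mu=\E Y$, and $f$ for the density of $Y$. Sums over $k$ run over the nonzero integers unless stated otherwise. Put $e(x)=e^{2\pi\ii x}$ and
\[
v=\frac n4+\sigma^2,\qquad w_k=e^{-4\pi^2k^2\sigma^2},\qquad
\psi(x)=\{x\}(1-\{x\})=\sum_k\frac{1-e(kx)}{2\pi^2k^2},
\]
where $\{x\}$ is the fractional part. To a tuple $(X_1,\ldots,X_n)$ we attach
\begin{gather*}
p_i=\E X_i,\qquad \delta_i=\E\psi(X_i),\qquad \Delta=\sum_i\delta_i,\qquad \Lambda=\sum_i(p_i-\tfrac12)^2,\\
a(k)=\E\,e(kS),\qquad b(k)=\E[(S-\mu)e(kS)].
\end{gather*}
Then $\Var S=n/4-\Delta-\Lambda$. If $a_i(k),b_i(k)$ are defined in the same way from $X_i$, then $a=\prod_i a_i$ and $b=\sum_ib_i\prod_{l\ne i}a_l$.

For $F\in C^1[0,1]$ we have
\begin{equation}\label{chord}
|(1-x)F(0)+xF(1)-F(x)|\le2\psi(x)\max|F'|.
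\end{equation}
Hence, for $k\ne0$,
\begin{equation}\label{ab}
|1-e(kx)|\le C|k|\psi(x),\quad |1-a_i(k)|+|b_i(k)|\le C|k|\delta_i,\quad |b(k)|\le C|k|\Delta.
\end{equation}
For $x,y\in[0,1]$, the difference $\psi(x)+\psi(y)-\psi(x+y)$ equals $2xy$ or $2(1-x)(1-y)$. So for independent $X,X'$,
\begin{equation}\label{sub}
\E\psi(X+X')\le\E\psi(X)+\E\psi(X')-2\,\E\psi(X)\,\E\psi(X').
\end{equation}

The maximum $M(n,\sigma)$ is attained, by weak compactness. Let
\[
u_i(x)=-\E\log f(x+Y-X_i).
\]
Differentiating the entropy when the law of $X_i$ is mixed with a point mass gives the usual optimality condition (cf.\ \cite{mmk,smith}): at a maximizer,
\begin{equation}\label{kkt}
u_i\le h(Y)\text{ on }[0,1],\text{ with equality on the support of }X_i.
\end{equation}

Unless stated otherwise, $\sigma\ge\sigma_0>0$ and $n\to\infty$. We call a sequence of tuples \emph{regular} if $\Delta+\Lambda$ and $\sup_{k\ne0}vw_k|a(k)|^2$ are bounded. The constants $c,C>0$ and all error terms depend only on $\sigma_0$ and these bounds, and $O^*(x)$ stands for $O(v^{o(1)}x)$. Since $f$ is a Gaussian mixture, and by Hoeffding's lemma,
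\begin{equation}\label{crude}
\begin{gathered}
f\le C,\qquad |\log f(y)|\le C(y^2+v^2),\qquad |f'(y)/f(y)|\le C(|y|+v),\\
\E e^{t(Y-\mu)}\le e^{vt^2/2}\qquad(t\in\mathbb R).
\end{gathered}
\end{equation}
Thus the integral of $f$ times a fixed polynomial in $|y|$ and $v$, taken outside the \emph{window} $|y-\mu|\le\sqrt v\log^3v$, is $O(e^{-c\log^6v})$. We call such terms negligible.

\section{The results}

Define
\[
J(X)=\E\psi(X)+v\sum_kw_k|\E\,e(kX)|^2,\qquad \Gamma=\min_XJ(X),\qquad K=\sum_k\frac{w_k}{4\pi^2k^2}.
\]
The functional $J$ depends only on the law of $X$ modulo $1$. It is convex and invariant under reflection, so it has a minimizer on $[0,1]$ that is symmetric about $1/2$. The uniform distribution gives $\Gamma\le1/6$. If $vw_k\to\infty$ for each $k$, the minimizers converge to the uniform distribution and $\Gamma\to1/6$.

\begin{theorem}\label{main}
\textup{(a)} For every $\sigma_0>0$ there is $n_0$ such that, for all $n\ge n_0$ and $\sigma\ge\sigma_0$, the distributions of $X_1,\ldots,X_n$ attaining $M(n,\sigma)$ are unique up to a permutation. In a suitable order, $X_1,\ldots,X_{n-1}$ are Bernoulli$(1/2)$, and $X_n$ is finitely supported and symmetric about $1/2$.

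\textup{(b)} As $n\to\infty$, uniformly in $\sigma>0$,
\begin{equation}\label{value}
M(n,\sigma)=\frac12\log(2\pi ev)-\frac{\Gamma+K+o(1)}{2v}.
\end{equation}
\end{theorem}

We note two consequences of part (b).
\begin{itemize}[leftmargin=0.5cm]
\item For a fixed peak amplitude $A$, the sum capacity of the $n$-user channel is
\[
\frac12\log(1+nA^2)-\frac1n\bigg(\frac13+\sum_{k\ge1}\frac{e^{-\pi^2k^2/A^2}}{\pi^2k^2}\bigg)+o\Big(\frac1n\Big).
\]
\item Letting $\sigma\to0$ gives $h(S)\le H(B_{n-1})+o(1/n)$, which is Ordentlich's conjectured bound up to the error term.
\end{itemize}

The proof uses three lemmas. The first is a local limit theorem with a periodic factor, of the kind that appears in \cite{bm}. We need it with one more term, and uniformly over the summands.

\begin{lemma}\label{llt}
For a regular tuple, let $\phi$ be the $N(\mu,v)$ density, $\lambda=(y-\mu)/v$, and $\gamma_k=\sqrt{w_k}\,(a(k)+b(k)\lambda)\,e(-ky)$. For $|y-\mu|\le2\sqrt v\log^3v$,
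\begin{equation}\label{local}
\frac f\phi=1+\sum_k\gamma_k+O^*(v^{-1}),\qquad
\frac{f'}\phi=-\lambda-\sum_k2\pi\ii k\gamma_k+O^*(v^{-1}),
\end{equation}
and both sums are $O^*(v^{-1/2})$. Moreover,
\begin{equation}\label{energy}
\begin{aligned}
h(Y)&=\frac12\log(2\pi ev)-\frac{\cE+O^*(v^{-1/2})}{2v},\\
\cE&=\Delta+\Lambda+\sum_kw_k\big(v|a(k)|^2+|b(k)|^2\big).
\end{aligned}
\end{equation}
Suppose that replacing one or two summands by $0$ gives another regular tuple, with data $Y^-,f^-,a^-,b^-$, and let $u(x)=-\E\log f(x+Y^-)$. Then for $0\le x\le2$,
\begin{equation}\label{curv}
vu''(x)=1+\sum_k4\pi^2k^2w_k\Big(va^-(k)\overline{a(k)}+b^-(k)\overline{b(k)}\Big)e(kx)+O^*(v^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
The bound on the sums follows from $\sqrt{w_k}|a(k)|\le\min(Cv^{-1/2},\sqrt{w_k})$ and \eqref{ab}. By Fourier inversion along a shifted line,
\[
f(y)=\frac1{2\pi}\int\E e^{(\lambda+\ii t)(Y-y)}\,dt,
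\]
and $f'$ has the extra factor $-(\lambda+\ii t)$. Write $t=2\pi k+s$ with $k\in\mathbb Z$ and $|s|\le\pi$, and put $\zeta=\lambda+\ii s$. The integrand is
\[
e(-ky)\,e^{-v\lambda\zeta+\sigma^2(\zeta+2\pi\ii k)^2/2}\prod_iF_{i,k}(\zeta),\qquad
F_{i,k}(\zeta)=\E\big[e^{\zeta(X_i-p_i)}e(kX_i)\big].
\]
Let $\beta_i(\zeta)=(1-p_i)e^{-\zeta p_i}+p_ie^{\zeta(1-p_i)}$. By \eqref{chord}, $|F_{i,k}-\beta_i|\le C(1+|k|)\delta_i$ on $|\zeta|\le4$. Also $|\beta_i(\zeta)|\le\exp(\lambda^2/8-cp_i(1-p_i)s^2)$, and this upper bound is bounded away from zero. Since $|t|\ge\max(|s|,\pi|k|)$, the integrand has modulus at most
\[
\exp\big(-v\lambda^2/2-cvs^2-\sigma^2k^2+C(1+|k|)\big).
\]
With an error $O(v^{-2})\phi(y)$ in both $f$ and $f'$, we may therefore assume $|s|\le v^{-1/2}\log v$ and $\sigma^2k^2\le10\log v$.

On a fixed disc about $0$, the function $\prod_iF_{i,k}/\beta_i$ is analytic and bounded by $e^{C(1+|k|)}=v^{o(1)}$. By Cauchy's estimate it equals $a(k)+b(k)\zeta+O^*(v^{-1})$ in the retained range, where $a(0)=1$ and $b(0)=0$. Since $\sum_i|1-2p_i|\le C\sqrt n$,
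\[
\sum_i\log\beta_i(\zeta)=n\zeta^2/8+O\big(|\zeta|^2+\sqrt n|\zeta|^3+n|\zeta|^4\big)=n\zeta^2/8+O^*(v^{-1}).
\]
For $k\ne0$, the factor $e^{2\pi\ii k\sigma^2\zeta}=1+O^*(v^{-1/2})$ multiplies $\sqrt{w_k}(a(k)+b(k)\zeta)=O^*(v^{-1/2})$. The integrand thus equals
\[
e(-ky)\,e^{-v\lambda^2/2-vs^2/2}\Big(\sqrt{w_k}\,(a(k)+b(k)\zeta)+O^*(v^{-1})\Big).
\]
Integration in $s$, without and with the factor $-(\zeta+2\pi\ii k)$, gives \eqref{local}.

Next, $h(Y)=\frac12\log(2\pi ev)-(\Delta+\Lambda)/(2v)-\int(f\log(f/\phi)-f+\phi)$. On the window the last integrand is $\frac12\phi(\sum\gamma_k)^2+O^*(v^{-3/2})\phi$, and the rest is negligible. Now $\int\lambda\phi=0$, $\int\lambda^2\phi=1/v$, and terms with a nonzero frequency have negligible integrals. This gives \eqref{energy}. The same computation applied to
\[
u''(x)=\int(f^-)'(y-x)\,\frac{f'(y)}{f(y)}\,dy
\]
gives \eqref{curv}, because a bounded shift changes $\lambda$ by $O(1/v)$ and $\phi$ by a factor $1+O^*(v^{-1/2})$.
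\end{proof}

The next lemma is a variance version of the comparison for symmetric variables in \cite{ord,yu}. We give a direct proof.

\begin{lemma}\label{sym}
Let $\xi_1,\ldots,\xi_N\in[0,1]$ be independent and symmetric about $1/2$, and suppose that their sum $T$ has a density. With $s(x)=\{x\}-\frac12$,
\[
\sum_i\E\psi(\xi_i)+2\Cov(T,s(T))\ge\tfrac12-\E\psi(T).
\]
\end{lemma}

\begin{proof}
Condition on all $|\xi_i-\frac12|$, so that $T$ is a function of independent fair signs $\epsilon_i$. The functions $F=\lfloor T\rfloor-\frac{N-1}2$ and $G=\frac12\sum\epsilon_i-F$ are odd. Changing one sign changes exactly one of $F,G$, and changes it by $1$. The Poincar\'e inequality on the discrete cube therefore gives $\E F^2+\E G^2\le N/4$. As $G\in\mathbb Z+\frac12$, we get $\E F^2\le(N-1)/4$. Now remove the conditioning and expand $F=(T-N/2)-s(T)$, using $\Var T=N/4-\sum\E\psi(\xi_i)$ and $s^2=\frac14-\psi$.
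\end{proof}

To remove the symmetry assumption, we use the fact that symmetrizing the summands does not increase the modulus of the characteristic function of $S$. Put
\[
L=1+\sqrt{\log v}/\sigma .
\]
Frequencies above $L$ play no role, since $v\sum_{|k|>L}k^2w_k\to0$.

\begin{lemma}\label{key}
There is $\eta=\eta(\sigma_0)>0$ such that, for regular tuples with $L\to\infty$, we have $\E\psi(S)=\frac16+o(1/L)$ and
\[
\cE\ge\frac16+K+\eta\Big(\Delta-\frac16\Big)+\Lambda+\sum_kw_k\bigg(v|a(k)|^2+\Big(|b(k)|-\frac1{2\pi|k|}\Big)^2\bigg)-o\Big(\frac1L\Big).
\]
\end{lemma}

\begin{proof}
Let $\ell=\lfloor(L-1)/10\rfloor$. For $1\le|k|\le\ell$ we have $w_k\ge v^{-0.4}$, so $|a(k)|\le v^{-1/4}$ by regularity. For $k$ in any block of $\ell$ consecutive integers, the Gram matrix of the variables $e(kS)$ thus has norm at most $1+\ell v^{-1/4}\le2$. Taking inner products with the constant $1$ gives $\sum|a(k)|^2\le2$, and so $\sum|a(k)|\le\sqrt{2\ell}$, over each block. Hence
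\[
\rho:=\sum_k|a(k)|/k^2=O(\ell^{-3/2})=o(1/L),
\]
which proves the first claim.

Independently for each $i$, let $\tilde X_i$ be $X_i$ or $1-X_i$ with equal probabilities. This preserves $\delta_i$, and
\[
\tilde a_i=\operatorname{Re}a_i,\qquad \tilde b_i=\ii\operatorname{Im}\big(b_i+(p_i-\tfrac12)a_i\big).
\]
Fix $k$ and let $j$ minimize $|a_j(k)|$. For $i\ne j$ we have $\prod_{l\ne i}|a_l|\le\sqrt{|a|}$. By \eqref{ab}, the terms with $i\ne j$ contribute at most $C|k|\sqrt{|a|}$ to $b$ and to $\tilde b$. Comparing the terms with $i=j$, we obtain
\begin{equation}\label{bt}
|\tilde b(k)|\le|b(k)|+C|k|\sqrt{|a(k)|}.
\end{equation}

The function $\theta(x)=1+\sum_kw_ke(kx)$ is the density of $\sqrt2\sigma Z$ modulo $1$. Its minimum is nondecreasing in $\sigma$, so $\theta\ge\eta$ for some $\eta=\eta(\sigma_0)\in(0,\frac12]$. Let $V$ be an independent variable on $[0,1]$ with density $t=(\theta-\eta)/(1-\eta)$, and apply Lemma \ref{sym} to $\tilde X_1,\ldots,\tilde X_n,V$, with $T=\tilde S+V$. The Fourier coefficients of $s$ are $-1/(2\pi\ii k)$, so
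\begin{gather*}
\E\psi(V)=\frac16-\frac{2K}{1-\eta},\qquad \E\psi(T)=\frac16+O(\rho),\\
\Cov(\tilde S,s(T))\le\frac1{1-\eta}\sum_k\frac{w_k|\tilde b(k)|}{2\pi|k|}.
\end{gather*}
Also $\Cov(V,s(T))=O(\rho)$, because $x\mapsto\int_0^1(z-\frac12)t(z)s(x+z)\,dz$ has mean zero and Fourier coefficients $O(k^{-2})$. Regularity gives $\sum_kw_k\sqrt{|a(k)|}=O(v^{-1/4})$. Using \eqref{bt}, we conclude that
\[
(1-\eta)\Big(\Delta-\frac16\Big)+\sum_k\frac{w_k|b(k)|}{\pi|k|}-2K\ge-o(1/L).
\]
Completing the square in $|b(k)|$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Consider any sequence of maximizers with $n\to\infty$ and $\sigma\ge\sigma_0$, ordered so that $\delta_n=\max_i\delta_i$. It suffices to prove the assertions along a subsequence, so we may assume that $L\to\infty$ or that $L$ is bounded. Smaller $\sigma$ are treated in Step 5.

\smallskip\noindent\emph{Step 1: the approximate structure.}
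One uniform variable and $n-1$ fair coins form a regular tuple with $\cE=\frac16+K$. Hence $M(n,\sigma)\ge\frac12\log(2\pi ev)-C/v$. It follows that a maximizer has $\Delta+\Lambda\le C$, and that the relative entropy of $Y$ with respect to the Gaussian of the same mean and variance is at most $C/v$. Pinsker's inequality gives $\sqrt{w_k}|a(k)|=|\E\,e(kY)|\le Cv^{-1/2}$. So maximizers are regular.

Iterating \eqref{sub} gives $1-2\E\psi(S)\ge\prod_i(1-2\delta_i)$, and therefore
\begin{equation}\label{defect}
\Delta-\E\psi(S)\ge\sum_j\delta_j\Big(1-\prod_{i<j}(1-2\delta_i)\Big)\ge2c\sum_{i<j}\delta_i\delta_j\ge c\,\Delta(\Delta-\delta_n).
\end{equation}

Suppose that $L\to\infty$. A maximizer has $\cE\le\frac16+K+O^*(v^{-1/2})$, while $\Delta\ge\E\psi(S)=\frac16+o(1/L)$. Lemma \ref{key} then yields $\cE=\frac16+K+o(1)$ and
\begin{equation}\label{stab}
\Big|\Delta-\frac16\Big|+\Lambda+\sum_kw_k\bigg(v|a(k)|^2+\Big(|b(k)|-\frac1{2\pi|k|}\Big)^2\bigg)=o(1/L).
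\end{equation}
In this case $\Gamma\to1/6$.

Suppose that $L$ is bounded. Then $\sigma\to\infty$, so $K\to0$, and $\sum_kk^2w_k|b(k)|^2\to0$ for all regular tuples. A symmetric minimizer of $J$ and $n-1$ fair coins form a regular tuple with $\cE=\Gamma+o(1)$. A maximizer has $\cE=J(S)+(\Delta-\E\psi(S))+\Lambda+o(1)$. Hence
\begin{equation}\label{stab2}
\cE=\Gamma+o(1),\qquad J(S)=\Gamma+o(1),\qquad \Delta-\E\psi(S)\to0,\qquad\Lambda\to0.
\end{equation}
In both cases \eqref{value} follows, $\Lambda\to0$, and $\Delta-\delta_n=o(1/L)$ by \eqref{defect}.

\smallskip\noindent\emph{Step 2: at most one summand is not binary.}
Let $\delta_i=o(1/L)$, as holds uniformly for $i<n$, and replace $X_i$ by $0$. By \eqref{ab}, $a^-(k)=(1+o(1))a(k)$ for $|k|\le L$, and $|b^-(k)-b(k)|\le Ck^2\delta_i$. In particular the new tuple is regular. Put
\[
R_i(x)=2v\big((1-x)u_i(0)+xu_i(1)-u_i(x)\big).
\]
Integrate \eqref{curv} twice, and use \eqref{ab} and the bound $v\sum_k|k|w_k|a(k)|^2\le C$, which holds in both cases. Uniformly on $[0,1]$, we get
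\begin{equation}\label{gap}
R_i(x)=(1+o(1))\psi(x)-2\sum_kw_k\big(v|a(k)|^2+|b(k)|^2\big)(1-\cos2\pi kx).
\end{equation}
By \eqref{kkt}, $R_i\le0$ on the support of $X_i$. So $X_i$ is binary whenever $R_i>0$ on $(0,1)$.

If $L\to\infty$, then \eqref{stab} implies that $v\sum_k|k|w_k|a(k)|^2\to0$ and, by Cauchy--Schwarz, that $\sum_k|k|w_k\big||b(k)|^2-(2\pi k)^{-2}\big|\to0$. Thus for $i<n$,
\[
R_i(x)=\sum_k(1-w_k)\frac{1-\cos2\pi kx}{2\pi^2k^2}+o(1)\psi(x)\ge(1-w_1-o(1))\psi(x),
\]
as required.

If $L$ is bounded, we may assume that $\Delta\to\Delta_\infty$ and $vw_k|a(k)|^2\to c_k$. Only finitely many $c_k$ are nonzero. Let $\xi$ be an independent Bernoulli$(\epsilon)$ variable. By \eqref{stab2}, $J(S+x\xi)\ge J(S)-o(1)$. Apply \eqref{sub}, let $n\to\infty$, divide by $\epsilon$ and let $\epsilon\to0$. This gives
\begin{equation}\label{ck}
2\sum_kc_k(1-\cos2\pi kx)\le(1-2\Delta_\infty)\psi(x).
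\end{equation}
If $\Delta_\infty>0$, then \eqref{gap} and \eqref{ck} show that $X_1,\ldots,X_{n-1}$ are binary.

Now let $\Delta_\infty=0$. Then \eqref{gap} holds for all $i$, $vw_1\to c_1$, and $c_k=0$ for $|k|\ge2$. Taking $x=\frac12$ in \eqref{ck} gives $c_1\le\frac1{32}$. Since $\sin\pi x\le4\psi(x)$,
\begin{equation}\label{crit}
R_i(x)=(1+o(1))\psi(x)-8c_1\sin^2\pi x\ge(1-32c_1\sin\pi x-o(1))\psi(x).
\end{equation}
If $c_1<\frac1{32}$, all $n$ summands are binary.

The critical case $c_1=\frac1{32}$ requires a second variation. By \eqref{crit}, all interior support points tend to $\frac12$. By \eqref{curv}, $vu_i''=1+\frac{\pi^2}4\cos2\pi x+o(1)$ is negative near $\frac12$. So $X_i$ has at most one interior support point $x_i$, and its masses at $0$ and $1$ tend to $\frac12$. Suppose that $X_i$ and $X_j$, $i\ne j$, both have interior atoms. Let $\nu_i$ be the signed measure with masses $-(1-x_i),1,-x_i$ at $0,x_i,1$, and define $\nu_j$ likewise. Adding $s\nu_i$ and $t\nu_j$ to the two laws changes $f$ into $f+sf_1+tf_2+stf_{12}$. This is admissible for $(s,t)$ near the origin and for $(s,t)\in[0,\frac14]^2$. It preserves $\mu$ and regularity, and makes $a(1)=(1-2s)(1-2t)+o(1)$.

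Apply \eqref{local} at the corners of this square. With $\gamma=2\sqrt{w_1}\cos2\pi y$, we find that on the window the functions
\[
f/\phi-1,\qquad f_1/\phi,\qquad f_2/\phi,\qquad f_{12}/\phi
\]
equal $\gamma,-2\gamma,-2\gamma,4\gamma$, respectively, up to $o(v^{-1/2})$. For any mixture $q$ of Gaussians of variance $\sigma^2$, the function $e^{y^2/(2\sigma^2)}q(y)$ is log-convex, so $q(y-x)\le C(q(y)+q(y-1))$ for $x\in[0,1]$. Hence $|f_1|,|f_2|,|f_{12}|\le Cf$, and the tails are negligible. Finally $\int f_{12}\log\phi=0$, because $\nu_i*\nu_j$ annihilates quadratics. The second derivative of the entropy in the direction $(1,-1)$ is therefore
\[
-\int\frac{(f_1-f_2)^2}f+2\int f_{12}\log\frac f\phi=16w_1+o(1/v)>0.
\]
This contradicts maximality.

We also record that
\begin{equation}\label{allbin}
\limsup vw_1<\tfrac1{32}\quad\Longrightarrow\quad\text{all summands are binary for large }n.
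\end{equation}
Indeed, $L$ is then bounded, and $|a(1)|^2\ge2\operatorname{Re}a(1)-1\ge1-16\E\psi(S)$. So $J(S)\ge2vw_1+(1-32vw_1)\E\psi(S)$, whereas $\Gamma\le J(0)=2vw_1+o(1)$. By \eqref{stab2}, $\Delta_\infty=0$, and $c_1<\frac1{32}$.

\smallskip\noindent\emph{Step 3: the bias of the binary summands.}
Changing or deleting binary summands does not affect $a(k)$, so it preserves regularity as long as $\Lambda$ stays bounded. Let $X_i,X_j$ be binary, and put $u(x)=-\E\log f(x+Y-X_i-X_j)$. Since $\Lambda\to0$, both are nondegenerate, and \eqref{kkt} gives $u_i(0)=u_i(1)$ and $u_j(0)=u_j(1)$. Subtracting,
\[
(p_i-p_j)\big(u(2)-2u(1)+u(0)\big)=0.
\]
The second factor is $(1+o(1))/v$ by \eqref{curv}. So all binary summands have the same parameter $p_*$.

If all summands are binary, let $m=n$ and let $P$ be the point mass at $0$. Otherwise let $m=n-1$ and let $P$ be the law of $X_n-\frac12$. Denote by $F(P,p)$ the entropy of $P*\operatorname{Binomial}(m,p)*N(0,\sigma^2)$, and by $g=g_{P,p}$ the density of the same convolution with $m-1$ in place of $m$. Let $p=\frac12+\epsilon$ lie between $\frac12$ and $p_*$, and put
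\[
g_+(y)=g(y-1),\qquad \bar g=\frac{g+g_+}2,\qquad \tau=\frac{g_+-g}{g_++g}.
\]
Using $\int g_+\log g_+=\int g\log g$, we obtain
\begin{equation}\label{dp}
\frac1m\,\partial_pF=-\int2\bar g\,\tau\log(1+2\epsilon\tau)+T(g),
\end{equation}
where
\[
T(g)=\int\Theta(g,g_+),\qquad
\Theta(g,g_+)=g_+\log\frac{g_+}{\bar g}-g\log\frac g{\bar g}-(g_+-g).
\]
The functional $T$ is translation invariant and changes sign under reflection, so it vanishes on symmetric densities. The function $\Theta$ is homogeneous of degree one, with partial derivatives $\Theta_1=-\log(1-\tau)-\tau$ and $\Theta_2=\log(1+\tau)-\tau$. The derivative of $T$ in a direction $\dot g$ is $\int\dot g\,G$, where $G(y)=\Theta_1(y)+\Theta_2(y+1)$.

Up to translation, $g$ comes from a regular tuple. The sum $\sum\gamma_k$ in \eqref{local} changes by $O(1/v)$ under a unit shift of $y$. Hence on the window
\begin{equation}\label{G}
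\tau=\frac\lambda2+O^*(v^{-1}),\qquad G=\frac{\tau(y)^2-\tau(y+1)^2}2+O^*(v^{-3/2})=O^*(v^{-3/2}),
\end{equation}
while $|G|\le C(|y|+v)$ everywhere by \eqref{crude}. The same estimate for $\tau$, with one more binary summand deleted, gives $\partial_pg=(m-1)(\lambda+O^*(v^{-1}))g$ on the window. By Euler's identity and the expansions $\Theta=\bar g(-\tau^3/3+O(\tau^4))$ and $\Theta_2=-\tau^2/2+O(|\tau|^3)$,
\[
\int\lambda gG=\int\Big(\lambda\Theta-\frac{g_+\Theta_2}v\Big)=\int\phi\Big(-\frac{\lambda^4}{24}+\frac{\lambda^2}{8v}\Big)+O^*(v^{-5/2}).
\]
The Gaussian integral is zero. Since $m\le4v$, we get $\partial_pT(g_{P,p})=O^*(v^{-3/2})$.

The first term on the right of \eqref{dp} is $-\epsilon\kappa$ with $\kappa\ge2\int\bar g\tau^2=(1+o(1))/(2v)$. Put $T_0=T(g_{P,1/2})$ and $\epsilon_*=p_*-\frac12$. Integrating \eqref{dp},
\begin{equation}\label{bias}
F(P,p_*)-F(P,\tfrac12)\le m\Big(|T_0||\epsilon_*|-\frac{\epsilon_*^2}{6v}\Big)\le6v^2T_0^2.
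\end{equation}
If $P$ is symmetric, then $T_0=0$ and maximality forces $p_*=\frac12$.

\smallskip\noindent\emph{Step 4: the law $P$ is symmetric.}
We may assume that $X_n$ is not binary. By \eqref{allbin}, $\sigma^2=O(\log v)$, and so $m\sim4v$.

We first bound the size of the support by counting zeros, in the spirit of \cite{dytso}. The function $u_n-h(Y)$ is entire, and by \eqref{crude} it is bounded by $Cv^2$ on $|z|\le6$. The variational formula for relative entropy and \eqref{crude} give
\[
\E u_n(X_n+1)-h(Y)=D(Y+1\,\|\,Y)\ge\frac1{2v}.
\]
So $u_n-h(Y)\ge1/(2v)$ at some point of $[1,2]$. Jensen's formula for the disc of radius $4$ about this point, together with \eqref{kkt}, shows that $P$ is supported on at most $C\log v$ points.

Let $\tilde P$ be the average of $P$ and its reflection, and suppose that $\nu=P-\tilde P\ne0$. This signed measure has $d\le C\log v$ atoms, all in $[-\frac12,\frac12]$. Let $\omega$ be the density of $\nu*N(0,\sigma^2)$. Let $\mathsf B$ and $\mathsf D$ be the measures with masses $(\frac12,\frac12)$ and $(-\frac12,\frac12)$ at $(-\frac12,\frac12)$. We write convolution as a product. Let $q$ and $\tilde q$ be the densities of $P\,\mathsf B^mN(0,\sigma^2)$ and $\tilde P\,\mathsf B^mN(0,\sigma^2)$, so that $q-\tilde q=\omega\mathsf B^m$, and put $\alpha^2=\int(q-\tilde q)^2/\tilde q$. The Fourier transform of $\mathsf B^mN(0,\sigma^2)$ has only isolated zeros, so $\alpha>0$. Since $|q-\tilde q|\le\tilde q$,
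\begin{equation}\label{gain}
F(\tilde P,\tfrac12)-F(P,\tfrac12)=D(q\,\|\,\tilde q)\ge\alpha^2/3.
\end{equation}
We shall bound $T_0$ by a small multiple of $\alpha$, however small $\alpha$ may be.

Let $\mu_j=\int x^j\,d\nu$ and $Q=C\sqrt{vd}$. For $j\le2d$, the $j$th absolute moments of $\tilde q$ and of $\mathsf B^mN(0,\sigma^2)$ are at most $Q^j$. Expanding $\int y^j(q-\tilde q)$ by the binomial theorem and applying Cauchy--Schwarz, we get
\[
|\mu_j|\le\alpha Q^j+\sum_{i<j}(dQ)^{j-i}|\mu_i|\qquad(j<d).
\]
By induction, $|\mu_j|\le\alpha(3dQ)^j\le\alpha v^d$ for $j<d$.

Now let $\chi$ be entire with $|\chi|\le1$ on $|z|=2$. In Newton's formula for its interpolant at the atoms of $\nu$, the divided difference of order $j$ has modulus at most $2(2/3)^{j+1}$, by Cauchy's formula. It multiplies a polynomial whose coefficients have absolute sum at most $(3/2)^j$. Thus $|\int\chi\,d\nu|\le2dv^d\alpha$. Applying this to multiples of $z\mapsto e^{-(y-z)^2/(2\sigma^2)}$ yields
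\begin{equation}\label{omega}
|\omega(y)|\le\alpha\,e^{C\log^2v}\,\sigma^{-1}e^{-y^2/(4\sigma^2)}.
\end{equation}

Let $N=\lceil\log^3v\rceil$, so that $2N\le m-1$. From $\mathsf B^2=1+\mathsf D^2$ we get
\[
\mathsf B^{m-1}=\mathsf B^{m+1}\sum_{j<N}(-\mathsf D^2)^j+\mathsf B^{m-1}(-\mathsf D^2)^N.
\]
The total variation norms of $\mathsf B$, $\mathsf D$ and $\mathsf{BD}$ are $1$, $1$ and $\frac12$. Hence, by \eqref{omega},
\begin{equation}\label{deconv}
\|\omega\mathsf B^{m-1}\|_1\le N\|\omega\mathsf B^m\|_1+4^{-N}\|\omega\|_1\le(N+1)\alpha.
\end{equation}
The laws $\tilde P+t\nu$, $0\le t\le1$, are mixtures of $P$ and its reflection. Together with fair coins they therefore give regular tuples, and \eqref{G} applies along this segment. At $t=0$ we have $T=0$, and after centering the binomial variable, $\dot g=\omega\mathsf B^{m-1}$. Use \eqref{G} and \eqref{deconv} on the window. Outside it, \eqref{omega} bounds $\int|\dot g\,G|$ by $\alpha e^{C\log^2v-c\log^6v}$. We obtain $|T_0|=O^*(v^{-3/2})\alpha$. Now \eqref{bias} and \eqref{gain} give
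\[
F(P,p_*)\le F(\tilde P,\tfrac12)-\big(\tfrac13-O^*(v^{-1})\big)\alpha^2<F(\tilde P,\tfrac12),
\]
a contradiction. Thus $P$ is symmetric and $p_*=\frac12$.

With $n-1$ fair coins fixed, the map from the law of $X_n$ to $f$ is affine and injective, again because the relevant Fourier transform has only isolated zeros. Strict concavity of the entropy gives uniqueness, and (a) is proved.

\smallskip\noindent\emph{Step 5: formula \eqref{value} for small $\sigma$.}
For $\sigma\le\sigma_0$ we have $H(B_{n-1})\le M(n,\sigma)\le M(n,\sigma_0)$, since adding independent noise does not decrease entropy. Recall that $H(B_m)=\frac12\log(\pi em/2)+O(m^{-2})$ \cite{knessl}. By Step 1,
\[
\tfrac16+K(\sigma_0)-\sigma_0^2-o(1)\le2v\big(\tfrac12\log(2\pi ev)-M(n,\sigma)\big)\le\tfrac14+\sigma_0^2+o(1).
\]
The quantity $\Gamma+K(\sigma)$ lies in the same interval. Since $K(\sigma_0)\to\frac1{12}$ as $\sigma_0\to0$, and $\sigma_0$ is arbitrary, (b) follows.
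\end{proof}

It remains to describe the exceptional summand. Let $Q_r$ be the distribution with mass $\frac1{2r}$ at $0$ and at $1$, and mass $\frac1r$ at each of $\frac1r,\ldots,\frac{r-1}r$. Up to scaling, this is the limit as $n\to\infty$ of the distribution proposed in \cite{kov} for the last summand over $\{0,1,\ldots,r\}$. There the alphabet is prescribed, whereas here it is selected by the noise level.

\begin{theorem}
Let $n\to\infty$ and $\sigma=\sigma(n)\ge\sigma_0>0$, and let $X_n$ be the summand in Theorem \ref{main}\textup{(a)}.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=0.9cm]
\item If $\limsup ne^{-4\pi^2\sigma^2}<\frac18$, then $X_n$ is Bernoulli$(1/2)$ for all large $n$. If $\liminf ne^{-4\pi^2\sigma^2}>\frac18$, then $X_n$ is non-binary for all large $n$.
\item Fix $r\ge2$. If $ne^{-4\pi^2(r-1)^2\sigma^2}\to\infty$ and $ne^{-4\pi^2r^2\sigma^2}\to0$, then $X_n$ converges in distribution to $Q_r$, and
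\[
M(n,\sigma)=\frac12\log(2\pi ev)-\frac{1-r^{-2}+o(1)}{3n}.
\]
\item If $\sigma^2=o(\log n)$, then $X_n$ converges in distribution to the uniform law on $[0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under the first assumption of (a), $\sigma\to\infty$ and $vw_1=nw_1/4+o(1)$, so \eqref{allbin} applies. Conversely, if all summands are binary along a subsequence, then $\Delta=0$, and $L$ is bounded by \eqref{stab}. Then \eqref{ck} gives $\limsup vw_1\le\frac1{32}$ along that subsequence. Since $v\ge n/4$, this proves (a).

As the other summands are binary, $\E\,e(kX_n)=a(k)$. By regularity this tends to zero whenever $vw_k\to\infty$, which proves (c).

In (b), $L$ is bounded, $v\sim n/4$, and $v\sum_{|k|\ge r}w_k\to0$. The Fourier coefficients of $Q_r$ of orders $1,\ldots,r-1$ vanish, and $\int\psi\,dQ_r=(1-r^{-2})/6$. By \eqref{stab2},
\begin{equation}\label{last}
\E\psi(X_n)-o(1)\le\Gamma\le\int\psi\,dQ_r+o(1).
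\end{equation}
Any subsequential limit $Q$ of the laws of $X_n$ is thus symmetric, has vanishing Fourier coefficients of orders $1,\ldots,r-1$, and satisfies $\int\psi\,dQ\le\int\psi\,dQ_r$.

We now use the extremal trigonometric minorant of $\psi$ (cf.\ \cite{carneiro}), which can be constructed as follows. With $z=\cos^2\pi x$ we have $\frac14-\psi(x)=\Phi(z):=\pi^{-2}(\arcsin\sqrt z)^2$. The Taylor coefficients of $\Phi$ of all positive orders are positive. Let $U$ be the Hermite interpolant of $\Phi$, of degree less than $r$, at the multiset $z_j=\cos^2(\pi j/r)$, $0\le j<r$. For $0\le z<1$,
\[
\Phi(z)-U(z)=\Phi[z_0,\ldots,z_{r-1},z]\prod_j(z-z_j).
\]
The divided difference is positive. The product is nonpositive, since the node $1$ is simple and every node in $(0,1)$ is double. So $\frac14-U(\cos^2\pi x)\le\psi(x)$, with equality exactly at the multiples of $1/r$. The left side is a trigonometric polynomial of degree less than $r$, and therefore has the same integral under $Q$ and $Q_r$. It follows that $Q$ is supported on the multiples of $1/r$. Its Fourier coefficients and its symmetry then force $Q=Q_r$. Finally, \eqref{last} gives $\Gamma\to(1-r^{-2})/6$, and $K\to0$, so \eqref{value} completes the proof.
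\end{proof}

\begin{thebibliography}{99}

\bibitem{bm} S. G. Bobkov and A. Marsiglietti, \emph{Entropic CLT for smoothed convolutions and associated entropy bounds}, arXiv:1903.03666.

\bibitem{carneiro} E. Carneiro, \emph{Sharp approximations to the Bernoulli periodic functions by trigonometric polynomials}, J. Approx. Theory \textbf{154} (2008), 90--104.

\bibitem{dytso} A. Dytso, S. Yagli, H. V. Poor, and S. Shamai, \emph{The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points}, IEEE Trans. Inform. Theory \textbf{66} (2020), 2006--2022.

\bibitem{knessl} C. Knessl, \emph{Integral representations and asymptotic expansions for Shannon and R\'enyi entropies}, Appl. Math. Lett. \textbf{11} (1998), 69--74.

\bibitem{kov} M. Kova\v{c}evi\'c, \emph{On the maximum entropy of a sum of independent discrete random variables}, Theory Probab. Appl. \textbf{66} (2021), 482--487.

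\bibitem{kov2} M. Kova\v{c}evi\'c, \emph{Maximum entropy of sums of independent ternary random variables}, arXiv:2605.11831.

\bibitem{lcz} L. Li, R.-H. Chen, and J. Zhou, \emph{Distribution decomposition and sum-capacity results of two-user optical intensity multiple access channels}, arXiv:2211.06691.

\bibitem{mmk} B. Mamandipoor, K. Moshksar, and A. K. Khandani, \emph{Capacity-achieving distributions in Gaussian multiple access channel with peak power constraints}, IEEE Trans. Inform. Theory \textbf{60} (2014), 6080--6092.

\bibitem{mateev} P. Mateev, \emph{On the entropy of the multinomial distribution}, Theory Probab. Appl. \textbf{23} (1978), 188--190.

\bibitem{ord} E. Ordentlich, \emph{Maximizing the entropy of a sum of independent bounded random variables}, IEEE Trans. Inform. Theory \textbf{52} (2006), 2176--2181.

\bibitem{so} L. A. Shepp and I. Olkin, \emph{Entropy of the sum of independent Bernoulli random variables and of the multinomial distribution}, Contributions to Probability, Academic Press, New York, 1981, pp. 201--206.

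\bibitem{smith} J. G. Smith, \emph{The information capacity of amplitude- and variance-constrained scalar Gaussian channels}, Inform. Control \textbf{18} (1971), 203--219.

\bibitem{yu} Y. Yu, \emph{Maximum entropy for sums of symmetric and bounded random variables: a short derivation}, IEEE Trans. Inform. Theory \textbf{54} (2008), 1818--1819.

\bibitem{zz} J. Zhou and W. Zhang, \emph{Bounds on the capacity region of the optical intensity multiple access channel}, arXiv:1811.01362.

\end{thebibliography}

\end{document}
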